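\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\IC}{\mathbb C}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Two illuminations and linear sparsity]{Two Illuminations Suffice for Exact Localization at Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
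This paper concerns the imaging of $s$ arbitrarily placed point objects on a grid of $N$ points, in the Born and paraxial approximations, with known illuminations and random sensors. The scene is recorded twice by the same sensors, once with and once without a random phase plate. It is shown that $m=O(s\Lambda\log(2+\Lambda))$ data, where $\Lambda=\log(eN/s)$, then suffice with high probability for the stable recovery of all such scenes, and for exact localization in Gaussian noise when the amplitudes exceed $C\sigma\sqrt{\log N}$. At any fixed sampling ratio $m/N<1$ the number of recoverable objects is thus proportional to $m$. With one illumination this is impossible for every choice of positions in the sensor grid. With $p\ge2$ illuminations and sensors redrawn for each, $O(s\Lambda\log(2+\Lambda/p))$ data suffice, which is the optimal order when $p\ge\Lambda$. The upper bounds hold for every unimodular orthonormal system. In that generality the iterated logarithm is necessary, as the Walsh system shows at small sparsity.
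\end{abstract}

\maketitle

\section{Introduction}

One measure of an imaging system is the number of point objects it can locate from a given number of data, wherever the objects happen to be. We work with the model
\begin{equation}\label{model}
Y=\bPhi X+E,
\end{equation}
in which the object $X\in\IC^N$ has $s$ nonzero entries, the $m\times N$ matrix $\bPhi$ has columns of unit norm, and $E$ is noise. Recovery of every such object by $\ell_1$-minimization requires
\begin{equation}\label{gelfand}
m\ge cs\log(eN/s),
\end{equation}
and Gaussian matrices attain this order, see \cite{FPRU}. When $m/N$ is fixed they allow \emph{linear sparsity}, that is, $s$ proportional to $m$.

Wave propagation produces partial Fourier matrices instead. Fannjiang \cite{Fan} proposed to improve them by probing the scene with $p$ random phase illuminations, each recorded by $n$ random sensors, with the aim of localizing $s=O(m)$ objects from the $m=np$ data. For randomly placed objects and $N$ much larger than $m$ he obtained $s$ of order $m/\log N$. For arbitrary objects he pointed out that restricted isometry estimates were readily available only when $p=1$ or $n=1$, and his general bound is $s=O(\sqrt m)$.

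The case $p=1$ has been studied intensively \cite{CT,RV,HR}. The following recent result is \cite[Theorems 1.4 and 1.6]{BIK}.

\begin{proposition}\label{prop1}
Let $H$ be an $N\times N$ matrix with entries of modulus one and $H^*H=N\mathbf I$. Let $\sqrt m\,\bPhi$ consist of $m$ distinct rows of $H$ chosen uniformly at random. If
\[
Cs\log(2eN/s)\log(2s)\le m\le N/2,
\]
then with probability at least $1-C/N$ we have $\frac45\|x\|_2^2\le\|\bPhi x\|_2^2\le\frac65\|x\|_2^2$ for all $x$ with $\|x\|_1\le\sqrt s\|x\|_2$.
\end{proposition}

The excess factor $\log(2s)$ over \eqref{gelfand} is necessary for the Walsh matrix \cite{BLLMR}. The cause is physical. A grating focuses the scattered wave on a small part of the aperture, and there are so many gratings that the sensors miss one of them.

Several ways around this loss are known. Linear sparsity holds on a \emph{random} support \cite{CZJDL}. Subsampled random convolutions \cite{MRW} and certain products of randomized transforms \cite{AR} have been shown to attain \eqref{gelfand} for $s$ up to roughly $\sqrt N$. In random mask imaging, restricted isometry has been proved with order $s\log N$ masks \cite{BR}.

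The purpose of this paper is to show that \emph{one} additional random illumination replaces the factor $\log(2s)$ by $\log(2+\log(eN/s))$, for all supports at once and for every $s$. The new factor is a constant when $s/N$ is fixed. Hence two illuminations give linear sparsity, whereas one does not, however the sensors are chosen from their grid. Further illuminations, recorded by fresh sensors, remove the remaining factor as well. We prove the lower inequality of Proposition \ref{prop1}, with a smaller constant. This is all that recovery requires, and no upper inequality is claimed.

The proof does not try to exclude objects that focus the wave. It shows that they have such short descriptions that an object and its randomly modulated copy cannot both be of this kind. The descriptions come from the entropic descent of Burstein, Iosevich and Krause \cite{BIK}. We use it twice: on the sensors, much as they do, and on the pixels, with rows and columns exchanged. A separation argument connects the two uses.

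The paper is organized as follows. Section \ref{sec2} describes the sensing matrix. Section \ref{sec3} states the results and derives the upper bounds from three lemmas. Section \ref{sec4} presents the descent, and Sections \ref{sec5}--\ref{sec7} prove the lemmas. The lower bounds are proved in Section \ref{sec8}, and Section \ref{sec9} concludes. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $N\ge2$.

\section{Point scatterers and the sensing matrix}\label{sec2}

We adopt the geometry of \cite{Fan}. The objects occupy sites of an $M\times M$ lattice of spacing $\ell$, so $N=M^2$. The possible sensor positions form an $M\times M$ grid $\cD$ in an aperture of side $A$ at distance $z_0$. Assume the Rayleigh relation $A\ell=\lambda z_0$, where $\lambda$ is the wavelength. In the Born and paraxial approximations, site $j$ contributes to the field at position $a$ through the kernel
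\begin{equation}\label{dft}
u_j(a)=e^{-2\pi\imath\,a\cdot j/M},\qquad a,j\in\IZ_M^2.
\end{equation}
We have omitted a constant and two quadratic phases, one depending only on $a$ and the other only on $j$. They can be absorbed in the data and in the object.

Only two properties of \eqref{dft} are needed for the upper bounds. Let $\cD$ be any finite set with its uniform probability measure $\nu$, and assume:
\begin{itemize}
\item[(U)] The functions $u_1,\dots,u_N$ on $\cD$ have modulus one and are orthonormal in $L^2(\nu)$.
\end{itemize}
We write $Ux=\sum_jx_ju_j$ and $(U^*h)_j=\int h\bar u_j\,d\nu$. The $k$-th illumination is a matrix $D_k=\mathrm{diag}(d_{k1},\dots,d_{kN})$ with $|d_{kj}|=1$, where $1\le k\le p$ and $p\ge2$.
\begin{itemize}
\item[(I)] $D_1$ is fixed. The $d_{kj}$ with $k\ge2$ are independent, and each has the same law as its negative.
\end{itemize}
Uniform phases and random signs both qualify. The choice $D_1=\mathbf I$ is a plane wave, and an independent random $D_1$ is covered by conditioning.

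A datum is labeled by an illumination and a sensor position. Let $\cX=\{1,\dots,p\}\times\cD$, with uniform probability measure $\bar\nu$. Given labels $\xi_1,\dots,\xi_m\in\cX$, put
\begin{equation}\label{phi}
F_x(k,a)=(UD_kx)(a),\qquad \bPhi x=m^{-1/2}\big(F_x(\xi_l)\big)_{l=1}^m.
\end{equation}
\begin{itemize}
\item[(S)] The labels are independent of the illuminations. They are divided in a fixed way into mutually independent groups of at most two, and the average of their $m$ laws is $\bar\nu$.
\end{itemize}
There are two basic examples. In the \emph{fixed array}, $p=2$ and the same $n$ independent uniform positions record both illuminations. This is the set-up of \cite{Fan} with $p=2$. In the \emph{redrawn array}, $p\ge2$ is arbitrary and each illumination has its own $n$ independent uniform positions. In both cases $m=np$. For the kernel \eqref{dft}, applying $\bPhi$ takes $p$ fast Fourier transforms.

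\section{Main results}\label{sec3}

The first result is a lower bound for $\bPhi$ on all compressible vectors.

\begin{theorem}\label{thm1}
There are absolute constants $C_0$ and $0<c_0\le1$ with the following property. Assume {\rm(U), (I), (S)}. Let $1\le s\le N$ and $\Lambda=\log(eN/s)$, and suppose that
\begin{equation}\label{count}
m\ge C_0\,s\Lambda\log\Big(2+\frac\Lambda p\Big).
\end{equation}
Then, with probability at least $1-1/N$,
\begin{equation}\label{RE}
\|\bPhi x\|_2\ge c_0\|x\|_2\quad\text{for all }x\in\IC^N\text{ with }\|x\|_1\le5\sqrt s\,\|x\|_2.
\end{equation}
\end{theorem}

\begin{remark}\label{rmk1}
Fix $0<\varrho<1$ and take the fixed array with $n=\lfloor\varrho N/2\rfloor$ sensors. For large $N$, \eqref{count} holds with $s=c(\varrho)N$ for some $c(\varrho)>0$. For the redrawn array with $p\ge\Lambda$, \eqref{count} matches \eqref{gelfand} at every sparsity.
\end{remark}

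\begin{proof}
Replacing $s$ by $\min(25s,N)$ and enlarging $C_0$, it is enough to bound $\|\bPhi x\|_2$ from below on
\[
\cK=\{x\in\IC^N:\ \|x\|_2=1,\ \|x\|_1\le\sqrt s\}.
\]
Put $\kappa=1/400$ and $\Gamma=\max(\Lambda,p)$. Let $\eta\in(0,1)$ be an absolute constant, to be fixed in Lemma \ref{lem1}. Define
\begin{equation}\label{param}
\tau_i=\frac{e^{(2^i-1)\Gamma}}{128\sqrt s}\quad(i\ge0),\qquad
\eta_i=\frac{\eta p}{2^i\Gamma},\quad L_i=\frac{12}{\kappa\eta_i}\quad(i\in\IZ).
\end{equation}
Let $I\ge0$ be the largest index with $\tau_I\le1$, and set
\[
\cH_i=\{h:\ \|h\|_{L^1(\nu)}\le\eta_i,\ \|h\|_{L^2(\nu)}\le4/\kappa\},\qquad
\cI=\{i\le I:\ \kappa/32<L_i<\sqrt s\}.
\]
A field in $\cH_i$ can carry appreciable energy only on a small part of the aperture.

\begin{definition}
A vector $v\in\cK$ is \emph{focusing} if there are $e\in[0,\infty)^N$ with $\|e\|_2\le\kappa$ and $h_i\in\cH_i$ such that
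\begin{equation}\label{focus}
|v_j-(U^*h_i)_j|\le\tau_i+e_j\qquad\text{for all }0\le i\le I,\ 1\le j\le N.
\end{equation}
\end{definition}

The theorem follows from three lemmas. The first is the only place where the randomness of the illuminations is used.

\begin{lemma}\label{lem1}
If $\eta$ is a sufficiently small absolute constant, then with probability at least $1-1/(2N)$ the following holds. For every $x\in\cK$, the vector $D_kx$ is focusing for at most $p/2$ indices $k$.
\end{lemma}

We fix such an $\eta$. The second lemma says that a fixed share of the energy radiated by a non-focusing vector either has moderate amplitude or lies in sets taken from a short list.

\begin{lemma}\label{lem2}
There are deterministic families $\cF_i$, $i\in\cI$, of subsets of $\cD$, with $\cF_i=\{\cD\}$ for $i\le0$, with $\emptyset\in\cF_i$ for $i\ge1$, and with
\begin{equation}\label{list}
p\sum_{i\in\cI}L_i^2\log|\cF_i|\le Cs,
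\end{equation}
such that every non-focusing $v\in\cK$ admits sets $\Omega_i\in\cF_i$ satisfying
\begin{equation}\label{sets}
\sum_{i\in\cI}L_i^2\nu(\Omega_i)\le C\Big(\frac\Gamma p\Big)^2,\qquad
\sum_{i\in\cI}L_i^2\nu\big(\Omega_i\cap\{|Uv|>L_i\}\big)\ge\frac{\kappa^2}{400}.
\end{equation}
\end{lemma}

The third lemma says that the sensors detect this energy. Put $c_1=\kappa^2/800$.

\begin{lemma}\label{lem3}
Fix the illuminations and a number $B\ge2$. Let $\bar\cF_i$, $i\in\cI$, be fixed families of subsets of $\cX$ with $\sum_iL_i^2\log|\bar\cF_i|\le Cs$. Suppose that every $x\in\cK$ admits sets $\Omega_i\in\bar\cF_i$ with
\begin{equation}\label{hyp}
\sum_{i\in\cI}L_i^2\bar\nu(\Omega_i)\le B,\qquad
\sum_{i\in\cI}L_i^2\bar\nu\big(\Omega_i\cap\{|F_x|>L_i\}\big)\ge c_1.
\end{equation}
If $m\ge C's\Lambda\log B$ for a sufficiently large absolute constant $C'$, then with probability at least $1-1/(2N)$ we have $\|\bPhi x\|_2^2\ge c_1/64$ for all $x\in\cK$.
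\end{lemma}

Fix illuminations for which the conclusion of Lemma \ref{lem1} holds. Let $\bar\cF_i$ consist of all sets $\bigcup_k\{k\}\times\Omega_{ki}$ with $\Omega_{ki}\in\cF_i$. By \eqref{list} these families are small enough for Lemma \ref{lem3}.

Let $x\in\cK$, so that $D_kx\in\cK$ for each $k$. If $D_kx$ is not focusing, take $\Omega_{ki}$ from Lemma \ref{lem2}. Otherwise take $\Omega_{ki}=\cD$ for $i\le0$ and $\Omega_{ki}=\emptyset$ for $i\ge1$. The first bound in \eqref{sets} still holds in that case, because $\sum_{i\le0}L_i^2\le C(\Gamma/p)^2$. Averaging over $k$ gives \eqref{hyp} with $B=C(\Gamma/p)^2$. Since $\log B\le C\log(2+\Lambda/p)$, Lemma \ref{lem3} completes the proof.
\end{proof}

The second result converts \eqref{RE} into imaging guarantees. Part (i) is standard. Part (ii) uses the multi-stage Lasso, whose analysis goes back to Zhang \cite{Zha}. Put $\beta=2\sigma\sqrt{2\log N}$ and $\cS_0=\emptyset$, and define for $t\ge0$
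\begin{equation}\label{lasso}
X^t\in\arg\min_Z\ \frac12\|Y-\bPhi Z\|_2^2+\beta\sum_{j\notin\cS_t}|Z_j|,\qquad
\cS_{t+1}=\{j:\ |X^t_j|>4\beta/c_0^2\}.
\end{equation}

\begin{theorem}\label{thm2}
Let $s$ be an integer, and fix a realization of $\bPhi$ that satisfies \eqref{RE}.
\begin{itemize}
\item[(i)] For every $X\in\IC^N$ and every $E$ with $\|E\|_2\le\ep$, each minimizer $\hat X$ of $\|Z\|_1$ subject to $\|Y-\bPhi Z\|_2\le\ep$ satisfies
\begin{equation}\label{bpdn}
\|\hat X-X\|_2\le s^{-1/2}\|X-X^{(s)}\|_1+2\ep/c_0,
\end{equation}
where $X^{(s)}$ retains the $s$ largest entries of $X$.
\item[(ii)] Let $X$ be any fixed object whose support $\cS$ has at most $s$ points, and let $E\sim\mathrm{CN}(0,\sigma^2\mathbf I)$ with $\sigma>0$. If
\[
\min_{j\in\cS}|X_j|\ge18c_0^{-2}\sigma\sqrt{2\log N},
\]
then with probability at least $1-1/N$ over the noise, $\cS_t=\cS$ for all $t>\log_4s$.
\end{itemize}
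\end{theorem}

\begin{proof}
(i) Let $H=\hat X-X$. Then $\|\bPhi H\|_2\le2\ep$, and minimality gives $\|H\|_1\le2\sqrt s\|H\|_2+2\|X-X^{(s)}\|_1$. If $\|H\|_1\le5\sqrt s\|H\|_2$, apply \eqref{RE}. Otherwise $3\sqrt s\|H\|_2\le2\|X-X^{(s)}\|_1$.

(ii) Let $X^o$ be the least squares solution supported on $\cS$, and let $E^o=Y-\bPhi X^o$. The entries of $\bPhi^*E^o$ vanish on $\cS$. Off $\cS$ they are centered complex Gaussians of variance at most $\sigma^2$. By \eqref{RE}, the entries of $X^o-X$ on $\cS$ are centered complex Gaussians of variance at most $\sigma^2/c_0^2$. Hence, with probability at least $1-1/N$,
\[
\|\bPhi^*E^o\|_\infty\le\beta/2,\qquad |X^o_j|>8\beta/c_0^2\quad(j\in\cS).
\]
Suppose that $|\cS\triangle\cS_t|\le s$, as is the case for $t=0$, and put $H=X^t-X^o$. Comparing the objective in \eqref{lasso} at $X^t$ and at $X^o$ gives
\[
\tfrac12\|\bPhi H\|_2^2\le\beta\|H_{\cS\triangle\cS_t}\|_1-\tfrac\beta2\|H_{(\cS\cup\cS_t)^c}\|_1.
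\]
Thus $\|H\|_1\le3\sqrt{2s}\|H\|_2$, and \eqref{RE} yields $\|H\|_2\le2\beta c_0^{-2}|\cS\triangle\cS_t|^{1/2}$. Every $j\in\cS\triangle\cS_{t+1}$ has $|H_j|>4\beta/c_0^2$. Therefore $|\cS\triangle\cS_{t+1}|\le|\cS\triangle\cS_t|/4$, and the claim follows by induction.
\end{proof}

\begin{remark}[Superresolution]
The theorems combine with the classical synthesis of an aperture by tilted beams. Let $R$ divide $M$, and shrink the aperture to the positions $\{1,\dots,M/R\}^2$, so that $\ell$ is $R$ times smaller than the Rayleigh length. Multiplying the incident field by $e^{-2\pi\imath\,t\cdot j/R}$, with $t\in\{0,\dots,R-1\}^2$, shifts $a$ in \eqref{dft} by $tM/R$. The shifted apertures tile $\IZ_M^2$.

For each tilt, draw $n$ independent uniform sensors in the small aperture and record the field with and without one and the same random plate. These $m=2nR^2$ data satisfy {\rm(S)} with $p=2$. So Theorems \ref{thm1} and \ref{thm2} hold with constants independent of $R$. As in \cite{Fan}, the illumination itself has to vary on the scale $\ell$.
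\end{remark}

The remaining two results are converses. The first shows that the second illumination in Remark \ref{rmk1} cannot be dropped. It adapts an example of Bourgain for Walsh functions, recorded in \cite{GMPT}.

\begin{theorem}\label{thm3}
Fix $0<\varrho<1$, $\alpha>0$ and $K>0$, and let $N=M^2$ be sufficiently large. Let $\bPhi$ be formed from the kernel \eqref{dft}, any single phase illumination and any set of at most $\varrho N$ positions in $\cD$. Then $\ell_1$-minimization fails to recover some object of sparsity at most $\alpha N$ from noiseless data. Moreover, no method achieves $\|\hat X-X\|_2\le K(\alpha N)^{-1/2}\|X\|_1$ for all $X$ from noiseless data.
\end{theorem}

The second concerns the last factor in \eqref{count}. Its proof adds the illuminations to the subspace argument of \cite{BLLMR}.

\begin{theorem}\label{thm4}
Let $u_1,\dots,u_N$ be the Walsh system of size $N=2^d$, let $D_1=\mathbf I$, and let $D_2,\dots,D_p$ consist of independent random signs. Use the fixed or the redrawn array. If $s$ is a power of two and
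\[
2\le s\le\frac{\log N}{10p},\qquad m\le\frac1{10}\,s\log N\log s,
\]
then with probability at least $1/2$ there is a nonzero $s$-sparse $x$ with $\bPhi x=0$.
\end{theorem}

\begin{remark}
When $\log N\ge20p$, the largest admissible $s$ has $\log s\ge c\log(2+\Lambda/p)$. So under the hypotheses of Theorem \ref{thm1}, the factor $\log(2+\Lambda/p)$ cannot be replaced by a function of $\Lambda/p$ of smaller order. We do not claim that it is necessary for large $s$, or for the kernel \eqref{dft}.
\end{remark}

\section{Descent and counting}\label{sec4}

The following lemma is a form of the entropic descent of \cite[Section 2]{BIK}. We prove the version that we need.

Let $V$ be a finite matrix with $n'$ columns and entries of modulus at most one. A \emph{correction} is a triple $(l,\zeta,\tau)$ consisting of a row $l$, a number $\zeta\in\{\pm1,\pm\imath\}$ and a \emph{tolerance} $\tau>0$.

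\begin{lemma}\label{lem4}
Given $V$ and $R_1>0$, one can assign to each finite multiset of corrections a vector $w$, called its \emph{prediction}, such that $\|w\|_\infty\le\sqrt2R_1$ and the following holds. Let $\|y\|_1\le R_1$ and $\|y\|_2\le R_2$. Starting from the empty multiset, repeatedly choose any $l$ and $\tau$ with $|(Vy)_l-w_l|>\tau$, and add the correction $(l,\zeta,\tau)$ whose $\zeta$ maximizes $\re\bar\zeta((Vy)_l-w_l)$. Then the tolerances used satisfy
\begin{equation}\label{budget}
\sum\tau^2\le8R_1^2\log\big(2+4n'R_2^2/R_1^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $v_b$ run over the $4n'$ vectors $\zeta'V_j$, where $V_j$ is a column and $\zeta'\in\{\pm1,\pm\imath\}$. Define a probability vector $\pi$ and the prediction by
\[
\pi_b\propto\exp\Big(\sum_{(l,\zeta,\tau)}\frac{\tau}{2R_1}\re\bar\zeta v_b(l)\Big),\qquad
w=\sqrt2R_1\sum_b\pi_bv_b.
\]
Give $\zeta'V_j$ the mass $(\re\overline{\zeta'}y_j)_+/(\sqrt2R_1)$. These masses sum to at most one, and we spread the remainder uniformly. The resulting probability vector $\mu$ satisfies $Vy=\sqrt2R_1\sum_b\mu_bv_b$. Initially $\pi$ is uniform, so by Jensen's inequality
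\[
\mathrm{KL}(\mu\|\pi)\le\log\Big(4n'\sum_b\mu_b^2\Big)\le\log\big(2+4n'R_2^2/R_1^2\big).
\]
At a correction, put $\vartheta=\tau/(2R_1)$ and $Z_b=\re\bar\zeta v_b(l)\in[-1,1]$. The choice of $\zeta$ gives $\IE_\mu Z-\IE_\pi Z>\vartheta$. By Hoeffding's lemma the relative entropy changes by
\[
-\vartheta\IE_\mu Z+\log\IE_\pi e^{\vartheta Z}\le-\vartheta^2/2=-\tau^2/(8R_1^2).
\]
Since it stays nonnegative, \eqref{budget} follows.
\end{proof}

In particular, finitely many corrections of tolerance $\tau$, placed in a set $J$ of rows, make the prediction $\tau$-accurate on $J$.

For fixed $J$ and $\tau$, and for $0<\gamma\le1/2$, summing over all multisets $\mathcal M$ of such corrections gives
\begin{equation}\label{kraft}
\sum_{\mathcal M}\exp\big(-|\mathcal M|\log(1/\gamma)-8\gamma|J|\big)=(1-\gamma)^{-4|J|}e^{-8\gamma|J|}\le1.
\end{equation}
We combine this with a weighted union bound. Suppose that countably many \emph{records} $\mathbf r$ have \emph{lengths} $b(\mathbf r)$ with $\sum_{\mathbf r}e^{-b(\mathbf r)}\le1$, and that $\IE e^{Z(\mathbf r)}\le1$ for each $\mathbf r$. By Markov's inequality,
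\begin{equation}\label{union}
\IP\big\{Z(\mathbf r)\le b(\mathbf r)+\log(1/\delta)\text{ for all }\mathbf r\big\}\ge1-\delta.
\end{equation}

\section{Focusing bound: proof of Lemma \ref{lem1}}\label{sec5}

\begin{proof}
In this proof the constants $C$ do not depend on $\eta$.

\emph{Step 1: levels.} Let $T$ be the least integer with $2^{-T}\le1/(4\sqrt s)$. For $1\le t\le T$ we have $\tau_0<2^{-t}/16$. Let $i(t)\le I$ be the largest $i$ with $\tau_i\le2^{-t}/16$. The levels $t$ with $i(t)=i$ form an interval, which we call block $i$. For $t$ in block $i$,
\begin{equation}\label{block}
2^{-t}<16\tau_{i+1},\qquad N\tau_{i+1}^2\le e^{2^{i+2}\Gamma}.
\end{equation}
Put $\gamma_i=\eta2^{-i}/(2+N\tau_{i+1}^2)$, so that $\log(1/\gamma_i)\le\log(1/\eta)+C2^i\Gamma$.

In block $i$ we use Lemma \ref{lem4} with $R_1=\eta_i$ and the matrix $V=(\overline{u_j(a)})$, whose rows are indexed by the pixels $j$. Note that $U^*h=V(h/|\cD|)$. For $h\in\cH_i$, the right side of \eqref{budget} can therefore be taken to be
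\begin{equation}\label{small}
8\eta_i^2\log\big(2+64/(\kappa\eta_i)^2\big)\le C\eta_i^{3/2}.
\end{equation}

\emph{Step 2: records.} Let $t$ lie in block $i$. Below, $t'$ ranges over the levels of that block with $t'\le t$. A $t$-record consists of a set $P\subset\{1,\dots,p\}$ with $|P|\ge2$ and, for each $t'$ and each $k\in P$, a multiset of $M_{kt'}$ corrections of tolerance $2^{-t'}/16$. Write $k_0=\min P$ and $q=|P|-1$. Let $w_{kt'}$ be the prediction of the union of the multisets of $k$ up to level $t'$, and let
\[
J_{t'}=\{j:\ |w_{k_0t'}(j)|>2^{-t'}\}.
\]
For $k\ne k_0$ we require the corrections of level $t'$ to be placed in $J_{t'}$. The length of the record is $p+\sum_{t'}b_{t'}$, where
\[
b_{t'}=M_{k_0t'}\log(1/\gamma_i)+8\gamma_iN+\sum_{k\in P\setminus\{k_0\}}M_{kt'}\log64+\frac q8|J_{t'}|.
\]
Apply \eqref{kraft} level by level, beginning with the last, first for $k\ne k_0$ with $\gamma=1/64$ and then for $k_0$ with $\gamma=\gamma_i$. As there are at most $2^p$ sets $P$, the lengths are admissible in \eqref{union}. The set of records and their predictions do not depend on the illuminations.

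Let $Z_t$ be the number of pairs $(k,j)\in(P\setminus\{k_0\})\times J_t$ with
\begin{equation}\label{disagree}
\re\Big[\bar d_{kj}w_{kt}(j)\cdot d_{k_0j}\overline{w_{k_0t}(j)}\Big]\le0.
\end{equation}
Every such $k$ is at least $2$. So for a fixed record and given $D_{k_0}$, assumption (I) shows that these events are independent and have probability at least $1/2$. Since $e^{1/3}(1+e^{-1})/2<1$, we get $\IE\exp(q|J_t|/3-Z_t)\le1$. Use \eqref{union} with $\delta=4^{-t}/N$. With probability at least $1-1/(2N)$, every $t$-record, for every $t$, satisfies
\begin{equation}\label{event}
\frac q3|J_t|\le Z_t+\sum_{t'}b_{t'}+p+\log(4^tN).
\end{equation}

\emph{Step 3: the records of a focusing object.} Assume \eqref{event}. Suppose that for some $x\in\cK$ the set $P=\{k:D_kx\text{ is focusing}\}$ has more than $p/2$ elements. Then $|P|\ge2$ and $q\ge p/3$. Let $e_k$ and $h_{ki}$ be given by \eqref{focus} for $v=D_kx$.

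In each block $i$, start a new descent for each target $U^*h_{ki}$ and go through the levels in increasing order. At level $t$, first make the prediction for $k_0$ accurate to $2^{-t}/16$ at all pixels. Then do the same on $J_t$ for the other $k\in P$. This produces a $t$-record for each $t$, with
\begin{equation}\label{acc}
|w_{kt}(j)-d_{kj}x_j|\le2^{-t}/8+e_k(j)\qquad\text{if }k=k_0\text{ or }j\in J_t.
\end{equation}
By \eqref{small},
\begin{equation}\label{cost}
\sum_{t\in\text{block }i}4^{-t}M_{kt}\le C\eta_i^{3/2}\qquad(k\in P).
\end{equation}

Call $j$ exceptional for $(k,t)$ if $e_k(j)>2^{-t}/8$. Summing a geometric series for each $j$ gives
\begin{equation}\label{exc}
\sum_t4^{-t}\,\#\{j\text{ exceptional for }(k,t)\}\le\tfrac43\cdot64\|e_k\|_2^2\le86\kappa^2.
\end{equation}
If $j\in J_t$ is exceptional for neither $(k,t)$ nor $(k_0,t)$, then by \eqref{acc} the numbers $\bar d_{kj}w_{kt}(j)$ and $\bar d_{k_0j}w_{k_0t}(j)$ differ by at most $2^{-t}/2$. The second has modulus greater than $2^{-t}$, so \eqref{disagree} fails. Hence
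\begin{equation}\label{few}
\sum_t4^{-t}Z_t\le172\kappa^2q.
\end{equation}

The entries with $|x_j|>1/(2\sqrt s)$ carry at least half of $\|x\|_2^2$. Each of them has a level $t\in[2,T]$ with $2^{1-t}<|x_j|\le2^{2-t}$. By \eqref{acc} it belongs to $J_t$ unless it is exceptional for $(k_0,t)$. Therefore
\begin{equation}\label{many}
W:=\sum_t4^{-t}|J_t|\ge\frac1{32}-86\kappa^2.
\end{equation}

\emph{Step 4: summation.} Multiply \eqref{event} by $4^{-t}$ and sum over the levels with $J_t\ne\emptyset$. We use $\eta_i\le\eta2^{-i}$ and $\eta_i2^i\Gamma=\eta p$. By \eqref{block} and \eqref{cost}, the terms $b_{t'}$ contribute at most
\begin{align*}
\frac43\sum_t4^{-t}b_t
&\le\frac{qW}6+C\sum_{i\ge0}\Big[\eta_i^{3/2}\big(\log(1/\eta)+2^i\Gamma+q\big)+\eta2^{-i}\Big]\\
&\le\frac{qW}6+C\eta p.
\end{align*}
If $t$ lies in block $i$ and $J_t\ne\emptyset$, then $2^{-t}<\sqrt2\eta_i$, by the bound on predictions in Lemma \ref{lem4}. Also $p+\log(4^tN)\le C2^i\Gamma+3t$ by \eqref{block}. So the last two terms of \eqref{event} contribute at most
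\[
C\sum_{i\ge0}\eta_i^22^i\Gamma+\sum_{t\ge1:\ 2^{-t}<\sqrt2\eta}3t4^{-t}\le C\eta p.
\]
With \eqref{few}, \eqref{many} and $p\le3q$ we arrive at
\[
\frac16\Big(\frac1{32}-86\kappa^2\Big)\le172\kappa^2+C\eta.
\]
The left side exceeds $0.005$, while $172\kappa^2<0.002$. For small $\eta$ this is a contradiction.
\end{proof}

\section{Level-set bound: proof of Lemma \ref{lem2}}\label{sec6}

Separating a structured set from its complement by duality is a familiar device in additive combinatorics, see \cite{Gow}. Here it is applied at all the scales $\tau_i$ at once, which avoids any loss in the number of scales.

\begin{proof}
\emph{Step 1: the families.} For $1\le i\le I$ put $\rho_i=2^{-i}\kappa/4$. Suppose that $\|r\|_2\le1$ and $\|r\|_1\le1/\tau_i$. Deleting the entries of modulus at most $\rho_i^2\tau_i/4$ changes $r$ by at most $\rho_i/2$ in $\ell_2$. It leaves at most
\[
s_i=4/(\rho_i\tau_i)^2\le C4^ise^{-2^i\Gamma}
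\]
entries. By counting supports and using the volume bound on each, these vectors admit a $\rho_i$-net $\cN_i\subset\IC^N$ that contains $0$ and satisfies
\[
\log|\cN_i|\le Cs_i\log\frac{2+N/s_i}{\rho_i}\le C8^i\Gamma se^{-2^i\Gamma}.
\]
(If $s_i<1$, take $\cN_i=\{0\}$.)

Let $[z]_i$ denote the point nearest to $z$ in the closed disc of radius $1/\eta_i$ about $0$. For $1\le i\le I$ let $\cF_i$ consist of the sets
\begin{equation}\label{omega}
\Omega_i=\Big\{a\in\cD:\ \Big|\sum_{i'=i}^I[Ur'_{i'}(a)]_{i'}\Big|>\frac2{\eta_i}\Big\},\qquad r'_{i'}\in\cN_{i'}.
\end{equation}
The empty set is among them. Since $\log|\cF_i|\le\sum_{i'\ge i}\log|\cN_{i'}|$ and $L_i=C2^i\Gamma/p$,
\[
p\sum_{i=1}^IL_i^2\log|\cF_i|\le\frac43p\sum_{i=1}^IL_i^2\log|\cN_i|\le Cs\sum_{i\ge1}32^i\Gamma^3e^{-2^i\Gamma}\le Cs.
\]
This proves \eqref{list}.

\emph{Step 2: separation.} Consider the compact convex set of all tuples
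\[
(U^*h_i+y_i+z_i)_{i=0}^I,\qquad h_i\in\cH_i,\quad\|y_i\|_\infty\le\tau_i,\quad\big\|\max_i|z_i|\big\|_2\le\kappa,
\]
where moduli and maxima are taken entrywise. If $v\in\cK$ is not focusing, then $(v,\dots,v)$ lies outside this set. Take a strictly separating functional $(r_0,\dots,r_I)$, normalized by $\|\sum_i|r_i|\|_2=1$, and put $r=\sum_ir_i$. Then $\|r\|_2\le1$, $\|r_i\|_2\le1$, and
\begin{equation}\label{sep}
1\ge\re\langle v,r\rangle>\sum_i\alpha_i+\sum_i\tau_i\|r_i\|_1+\kappa,\qquad
\alpha_i=\max_{h\in\cH_i}\re\langle h,Ur_i\rangle\ge0.
\end{equation}

We claim that the excess $f_i=Ur_i-[Ur_i]_i$ satisfies
\begin{equation}\label{excess}
\|f_i\|_{L^2}\le\kappa\alpha_i/4.
\end{equation}
Suppose $f_i\ne0$, and let $h$ be the largest positive multiple of $f_i$ that lies in $\cH_i$. Then
\[
\alpha_i\ge\langle h,Ur_i\rangle=\|h\|_{L^2}\|f_i\|_{L^2}+\|h\|_{L^1}/\eta_i.
\]
Since $\alpha_i<1$, the $L^1$ constraint is not active. Hence $\|h\|_{L^2}=4/\kappa$, and \eqref{excess} follows.

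By \eqref{sep}, $\|r_i\|_1\le1/\tau_i$. For $i\ge1$ choose $r'_i\in\cN_i$ within $\rho_i$ of $r_i$, and let $r'_0=r_0$. Put $g=\sum_{i=0}^I[Ur'_i]_i$. The map $[\,\cdot\,]_i$ is $1$-Lipschitz and $U$ is an isometry, so
\[
\|g-Ur\|_{L^2}\le\sum_{i\ge0}\kappa\alpha_i/4+\sum_{i\ge1}\rho_i\le\kappa/2.
\]
Writing $f=Uv$, we obtain
\begin{equation}\label{test}
\|f\|_{L^2}=1,\qquad\|g\|_{L^2}\le2,\qquad\re\langle f,g\rangle\ge\kappa/2.
\end{equation}

\emph{Step 3: the sets.} Define $\Omega_i$ by \eqref{omega} for $1\le i\le I$. Let $\Omega_i=\cD$ for $i\le0$ and $\Omega_i=\emptyset$ for $i>I$. For $i\ge1$, the summands of $g$ with index less than $i$ have total modulus less than $1/\eta_i$. Hence
\begin{equation}\label{sandwich}
|g|>\kappa L_i/12\ \text{ on }\Omega_i,\qquad|g|\le\kappa L_i/4\ \text{ off }\Omega_i\qquad(i\ge1).
\end{equation}
The first inequality gives $\sum_{i\ge1}L_i^2\nu(\Omega_i)\le C\|g\|_{L^2}^2\le C$. Adding $\sum_{i\le0}L_i^2\le C(\Gamma/p)^2$ proves the first bound in \eqref{sets}.

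Let $G=\bigcup_{i\in\IZ}\big(\Omega_i\cap\{L_i<|f|\le2L_i\}\big)$. By \eqref{sandwich}, $|fg|\le\kappa|f|^2/4$ off $G$. So \eqref{test} implies $\kappa/2\le\kappa/4+2\|f1_G\|_{L^2}$, that is,
\[
\int_G|f|^2\,d\nu\ge\kappa^2/64.
\]
The indices with $L_i\le\kappa/32$ contribute at most $\kappa^2/256$ to this integral. Those with $i>I$ contribute nothing, and neither do those with $L_i\ge\sqrt s$, because $|f|\le\|v\|_1\le\sqrt s$. Therefore
\[
4\sum_{i\in\cI}L_i^2\nu\big(\Omega_i\cap\{|f|>L_i\}\big)\ge\frac{3\kappa^2}{256},
\]
which gives the second bound in \eqref{sets}.
\end{proof}

\section{Sampling bound: proof of Lemma \ref{lem3}}\label{sec7}

We follow the double-sample argument of \cite{BIK}, but allow corrections only inside the sets $\Omega_i$. This restriction is what turns $\log(2s)$ into $\log B$.

\begin{proof}
Put $\delta=1/(8N|\cI|)$. We first check that
\begin{equation}\label{conf}
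\sum_{i\in\cI}L_i^2\log(1/\delta)\le Cs\Lambda.
\end{equation}
We have $|\cI|\le C\log(eN)$. The condition $\tau_I\le1$ gives $2^I\Gamma\le\Gamma+\log(128\sqrt s)$, so $L_I\le C\log(eN)$. The left side of \eqref{conf} is thus at most $C\min(s,\log^2(eN))\log(eN)$. If $s\le\sqrt N$, then $\log(eN)\le2\Lambda$. Otherwise $\log^3(eN)\le Cs$. In both cases \eqref{conf} holds.

\emph{Step 1: a second sample.} For each $x\in\cK$ fix sets $\Omega_i$ as in \eqref{hyp}, and let
\[
\phi_x=\sum_{i\in\cI}L_i^2\,1_{\Omega_i\cap\{|F_x|>L_i\}}.
\]
Then $0\le\phi_x\le4s/3$ and $\int\phi_x\,d\bar\nu\ge c_1$. Let $(\xi'_l)$ be an independent copy of $(\xi_l)$. By (S), the sum $\sum_l\phi_x(\xi'_l)$ has mean at least $c_1m$, and its variance is at most $8s/3$ times its mean. By Chebyshev's inequality it is at least $c_1m/2$ with probability at least $1/2$, provided $C'$ is large.

Conditioning on the first sample, we see that it suffices to bound by $1/(4N)$ the probability that some $x\in\cK$ satisfies both
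\begin{equation}\label{bad}
\|\bPhi x\|_2^2<c_1/64\qquad\text{and}\qquad\sum_l\phi_x(\xi'_l)\ge c_1m/2.
\end{equation}

\emph{Step 2: the sizes of the sets.} Regard the two samples as $2m$ slots, each holding a point of $\cX$. Let $n(\Omega)$ be the number of slots whose point lies in $\Omega$. Since $e^{y/2}\le1+y$ on $[0,2]$, assumption (S) gives $\IE e^{n(\Omega)/2}\le e^{2m\bar\nu(\Omega)}$. Outside an event of probability $|\cI|\delta$ we therefore have
\[
n(\Omega)\le4m\bar\nu(\Omega)+2\log(|\bar\cF_i|/\delta)\qquad\text{for all }i\in\cI,\ \Omega\in\bar\cF_i.
\]
For the sets attached to any $x\in\cK$ this yields
\begin{equation}\label{size}
\sum_{i\in\cI}L_i^2n(\Omega_i)\le4mB+Cs\Lambda.
\end{equation}

\emph{Step 3: records.} Exchange each group of labels with its copy, independently and with probability $1/2$. This preserves the joint law and the numbers $n(\Omega)$. Condition on the contents of the slots, so that only the exchanges are random. We use Lemma \ref{lem4} with $R_1=\sqrt s$, $R_2=1$ and the $2m\times N$ matrix that maps $x$ to the values of $F_x$ at the slots.

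Let $0<\gamma\le1/2$. An $i$-record specifies, for each $i'\ge i$ in $\cI$, a set $\Omega_{i'}\in\bar\cF_{i'}$ and a multiset of $M_{i'}$ corrections of tolerance $L_{i'}/4$ at slots in $\Omega_{i'}$. Its length is $\sum_{i'\ge i}b_{i'}$, where
\[
b_{i'}=\log|\bar\cF_{i'}|+M_{i'}\log(1/\gamma)+8\gamma n(\Omega_{i'}).
\]
By \eqref{kraft} these lengths are admissible in \eqref{union}.

Let $Q_i$ be the set of slots in $\Omega_i$ at which the prediction of the record has modulus greater than $3L_i/4$. Suppose that the exchanges assign $S_i$ of these slots to the first sample and $S'_i$ to the second. If a group and its copy contain $y$ and $y'$ slots of $Q_i$, then $y,y'\in[0,2]$, and their factor in $\IE\exp((S'_i-3S_i)/4)$ is
\[
e^{-(y+y')/4}\cosh\frac{y-y'}2\le\exp\Big(-\frac{y+y'}4+\frac{(y-y')^2}8\Big)\le1.
\]
So outside an event of probability $|\cI|\delta$, every $i$-record, for every $i\in\cI$, satisfies
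\begin{equation}\label{swap}
S'_i\le3S_i+4\sum_{i'\ge i}b_{i'}+4\log(1/\delta).
\end{equation}

\emph{Step 4: summation.} Given $x\in\cK$, run a single descent through the indices $i\in\cI$ in decreasing order. At index $i$, make the prediction $L_i/4$-accurate on the slots in $\Omega_i$. By \eqref{budget}, $\sum_iL_i^2M_i\le Cs\Lambda$. The resulting set $Q_i$ contains every slot in $\Omega_i\cap\{|F_x|>L_i\}$, and $|F_x|>L_i/2$ on $Q_i$. Hence
\[
\sum_l\phi_x(\xi'_l)\le\sum_iL_i^2S'_i,\qquad\sum_iL_i^2S_i\le\frac{16}3m\|\bPhi x\|_2^2.
\]
Multiply \eqref{swap} by $L_i^2$ and sum, using $\sum_{i\le i'}L_i^2\le\frac43L_{i'}^2$. With \eqref{conf} and \eqref{size} we get
\[
\sum_l\phi_x(\xi'_l)\le16m\|\bPhi x\|_2^2+Cs\Lambda\log(1/\gamma)+C\gamma mB.
\]
Choose $\gamma=c/B$ so that the last term is at most $c_1m/8$. If $C'$ is large, the middle term is also at most $c_1m/8$. Then no $x$ satisfies \eqref{bad}. The two excluded events have total probability at most $2|\cI|\delta=1/(4N)$, as required.
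\end{proof}

\section{Lower bounds}\label{sec8}

\subsection{Proof of Theorem \ref{thm3}: one illumination}
\begin{proof}
Absorb the illumination in the object, and fix a large integer $q$. On some line $a_2=\mathrm{const}$ of $\cD$, the unused positions have density at least $1-\varrho$. By Szemer\'edi's theorem \cite{Sze}, for large $M$ every subset of $\{1,\dots,M\}$ of this density contains a progression of length $2q-1$. So there are unused positions $(a_1+t\Delta,a_2)$, $|t|<q$, with $\Delta\ge1$. Put $a=(a_1,a_2)$ and
\[
x_j=e^{2\pi\imath\,a\cdot j/M}K_q(\Delta j_1/M),\qquad K_q(\theta)=\sum_{|t|<q}\Big(1-\frac{|t|}q\Big)e^{2\pi\imath t\theta}.
\]
Then $Ux$ is supported on the progression, so $\bPhi x=0$.

The Fej\'er kernel satisfies $0\le K_q(\theta)\le1/(4q\theta^2)$ for $0<|\theta|\le1/2$. The order $M'$ of $\Delta$ in $\IZ_M$ is at least $q$, and therefore $\|x\|_1=N$. Modulo one, $\Delta j_1/M$ is equidistributed over the points $b/M'$ with $b$ an integer in $(-M'/2,M'/2]$. Let $\cS$ be the set of pixels for which $|b|\le b_0=\lceil2M'/q\rceil$. Then
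\[
|\cS|\le\frac{2b_0+1}{M'}N\le\frac{7N}q,\qquad
\|x_{\cS^c}\|_1\le\frac{2N}{M'}\sum_{b>b_0}\frac{M'^2}{4qb^2}\le\frac N4.
\]
The vector $-x_{\cS^c}$ produces the same data as $x_\cS$ and has smaller $\ell_1$-norm. This proves the first assertion when $q\ge7/\alpha$.

A method with the stated error bound must return $0$ on zero data. Applied to $x$, the bound gives $\|x\|_2\le K\sqrt{N/\alpha}$. But $\|x\|_2\ge\|x_\cS\|_1/\sqrt{|\cS|}\ge\frac34\sqrt{qN/7}$, a contradiction for large $q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}: the iterated logarithm}
\begin{proof}
Index pixels and positions by $\mathbb F_2^d$, with $u_j(a)=(-1)^{j\cdot a}$, and write $s=2^r$. For a linearly independent tuple $v=(v_1,\dots,v_r)$, let $V$ be its span and let
\[
Q_v=\{a:\ v_1\cdot a=\dots=v_r\cdot a=1\}.
\]
Let $\mathcal E_v$ be the event that no sensor lies in $Q_v$ and that $d_{kj}=d_{k0}$ for all $k$ and all $j\in V$. The vector $x$ defined by $Ux=\prod_{l=1}^r(1-u_{v_l})$ has support $V$, and $Ux$ vanishes off $Q_v$. So $\bPhi x=0$ on $\mathcal E_v$.

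The events $\mathcal E_v$ all have the same positive probability. Let $v'$ be another tuple, with span $V'$, and put $b=\dim(V\cap V')$. If $b=0$, the two events are independent. If $b\ge1$, they share $(p-1)(2^b-1)$ sign conditions, while $\nu(Q_v)=\nu(Q_{v'})=1/s$ and $\nu(Q_v\cap Q_{v'})\le2^b/s^2$. There are at most $m$ independent sensors, so
\[
\log\frac{\IP(\mathcal E_v\cap\mathcal E_{v'})}{\IP(\mathcal E_v)\IP(\mathcal E_{v'})}
\le2^b\Big(p+\frac{4m}{s^2}\Big)\le\frac br\Big(ps+\frac{4m}s\Big)\le\frac b2\log N.
\]
Here we used $2^b/b\le2^r/r$.

For a uniformly random $v'$, any $b$ given independent vectors lie in $V'$ with probability at most $(s/N)^b$. Hence $\dim(V\cap V')\ge b$ with probability at most $(s^2/N)^b$. The number $W$ of events $\mathcal E_v$ that occur thus satisfies
\[
\frac{\IE W^2}{(\IE W)^2}\le1+\sum_{b\ge1}\Big(\frac{s^2}{\sqrt N}\Big)^b\le2,
\]
because $s\le(\log N)/20$. By the Cauchy--Schwarz inequality, $\IP(W>0)\ge1/2$.
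\end{proof}

\section{Conclusion}\label{sec9}

In the paraxial Born model at a fixed sampling ratio below one, uniform stable recovery is limited to $o(N)$ objects with one phase illumination. It reaches $cN$ objects with two, when the second illumination and the sensors are random. With $p$ illuminations and redrawn sensors, the number of data needed exceeds the Gaussian order by at most the factor $\log(2+\Lambda/p)$. We have made no attempt to optimize the constants.

Two questions remain open. One is whether the iterated logarithm can be removed for $p=2$ when $s$ is much larger than $\log N$. The other is how far the number of sensors can be reduced when a single array is shared by many illuminations.

\begin{thebibliography}{99}

\bibitem{AR} N. Ailon and H. Rauhut, Fast and RIP-optimal transforms, \emph{Discrete Comput. Geom.} 52 (2014).

\bibitem{BR} S. Bahmani and J. Romberg, Compressive deconvolution in random mask imaging, arXiv:1412.7890.

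\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Walsh matrices, \emph{Discrete Analysis} (2023).

\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

\bibitem{CT} E. Cand\`es and T. Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, \emph{IEEE Trans. Inform. Theory} 52 (2006).

\bibitem{CZJDL} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A linear sparsity guarantee on random supports for subsampled unitary matrices, arXiv:2612.01557.

\bibitem{Fan} A. C. Fannjiang, Exact localization and superresolution with noisy data and random illumination, arXiv:1008.3146.

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity} 26 (2010).

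\bibitem{Gow} W. T. Gowers, Decompositions, approximate structure, transference, and the Hahn--Banach theorem, \emph{Bull. London Math. Soc.} 42 (2010).

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, \emph{Rev. Mat. Iberoam.} 24 (2008).

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017.

\bibitem{MRW} S. Mendelson, H. Rauhut and R. Ward, Improved bounds for sparse recovery from subsampled random convolutions, arXiv:1610.04983.

\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).

\bibitem{Sze} E. Szemer\'edi, On sets of integers containing no $k$ elements in arithmetic progression, \emph{Acta Arith.} 27 (1975).

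\bibitem{Zha} T. Zhang, Multi-stage convex relaxation for feature selection, \emph{Bernoulli} 19 (2013).

\end{thebibliography}

\end{document}
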